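# Learning Set Functions with Dimension-Free Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Özcan, Shi, and Ioannidis (2024) prove that the mean-field iterations used to learn a set function from optimal subsets converge when the function is bounded by $1/|V|$, where $V$ is the ground set. We show that the dependence on $V$ is unnecessary. The bound $1/\sqrt2$ guarantees a unique fixed point and convergence from every initialization, at a rate independent of $|V|$. No bound larger than $1$ does so. We also obtain two exact thresholds. As marginal gains become small, the optimal bound tends to $\sqrt{\pi e/8}$. For functions of arbitrary magnitude, the iterations converge whenever the largest positive and negative curvatures, measured relative to the entropy, sum to less than $1$. For any larger sum they can oscillate forever, even when the fixed point is unique and locally attracting.

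## 1 Introduction

In product recommendation, anomaly detection, and compound selection, training data often record which subset was chosen but not what it was worth. Ou et al. (2022) learn a utility from such data by fitting an energy-based model through mean-field variational inference. Each training sample then requires the solution of a fixed-point equation.

Özcan et al. (2024) differentiate through this equation implicitly. Their main theorem justifies the method by showing that the solution is unique and that fixed-point iterations find it. However, it requires the utility to be smaller than $1/|V|$ in absolute value, so the admissible models degenerate as the ground set grows.

In this work, we remove this restriction and determine how far convergence extends. Our contributions are as follows:

- We replace $1/|V|$ by $1/\sqrt2$, which is within a factor $\sqrt2$ of optimal for every $|V|\ge2$. It is enough that the utility have variance below $1/2$ under every product distribution. Our error bound does not involve $|V|$.
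- We prove that, as marginal gains tend to zero, the exact threshold on the magnitude of the utility is $\sqrt{\pi e/8}\approx1.033$.
- We give a curvature condition for convergence that places no bound on the utility, and we construct set functions showing that it cannot be relaxed.

Sec. 2 reviews earlier work, and Sec. 3 describes the setting. Sec. 4 contains our results, and Sec. 5 concludes. All proofs are in the appendix.

## 2 Related Work

**Learning Set Functions from Optimal Subsets.** We study the iterations of Ou et al. (2022). The guarantee of Özcan et al. (2024) is the strongest we know that assumes only a bound on the utility. Shi et al. (2026) replace the multilinear extension by a learned surrogate and analyze different updates.

**Parallel Mean-Field Inference.** The iterations are an instance of parallel coordinate ascent variational inference. Bhattacharya, Pati, and Yang (2023) prove contraction under a generalized correlation condition. Caprio, Corenflos, and Power (2026) do so under a spectral radius condition on a matrix of pairwise sensitivities. Wang (2026) gives spectral thresholds for logit responses to affine payoffs, which here correspond to quadratic utilities. These works do not state a size-independent threshold for arbitrary bounded utilities. Plummer, Pati, and Bhattacharya (2020) analyze the two-spin Ising model, which is the example in our Prop. 4.3.

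**Potential Games.** Mean-field fixed points are the logit equilibria of a game in which all items share one utility. For bounded potentials, Cen, Chen, and Chi (2022) prove an ascent inequality whose constant is independent of the number of players. This is the closest dimension-free estimate we know. Their theorem concerns a damped update and gives a sublinear rate for an averaged equilibrium gap. We treat the undamped update and obtain uniqueness and a linear rate.

**Mirror Descent.** The iterations are also entropic mirror descent with unit step. For objectives that are $L$-smooth and strongly convex relative to the mirror map, Lu, Freund, and Nesterov (2018) prove linear convergence with step $1/L$. Bauschke, Bolte, and Teboulle (2017) allow longer steps when a symmetry coefficient is positive, but this coefficient vanishes for the entropy. In our setting the unit step exceeds $1/L$ unless the utility is modular. We use the standard three-point identity from this literature (Chen and Teboulle 1993) with a different Lyapunov function.

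**Analysis of Boolean Functions.** Our curvature estimates rely on the biased Fourier basis (O'Donnell 2014, Ch. 8) and on the mean central limit theorem of Goldstein (2010).

## 3 Problem Setup

Let $n=|V|$ and let $F:2^V\to\mathbb R$ be a utility. We suppress its parameters $\theta$ until Sec. 4.4. The *marginal gains* of $F$ are the numbers $F(S\cup\{i\})-F(S\setminus\{i\})$. A *modular* function has the form $\ell(S)=\ell_0+\sum_{i\in S}\ell_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

### 3.1 Mean-Field Iterations

For $\psi\in[0,1]^n$, let $q_\psi$ be the distribution that includes each item $i$ independently with probability $\psi_i$. The multilinear extension of $F$ is $\tilde F(\psi)=\mathbb E_{S\sim q_\psi}F(S)$. Mean-field inference maximizes the evidence lower bound (ELBO) $\tilde F-\phi$, where
$$\phi(\psi)=\sum_i\big[\psi_i\log\psi_i+(1-\psi_i)\log(1-\psi_i)\big].$$
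Its stationary points are the fixed points of
$$T(\psi)=\sigma\big(\nabla\tilde F(\psi)\big),$$
where the sigmoid $\sigma(t)=1/(1+e^{-t})$ acts coordinatewise. They are sought through the iterations
$$\psi^{(k+1)}=T(\psi^{(k)}),\qquad \psi^{(0)}\in[0,1]^n.\tag{1}$$
A fixed point always exists by Brouwer's theorem. As in the theorem of Özcan et al., gradients are exact.

### 3.2 Curvature Relative to the Entropy

For $\psi\in(0,1)^n$, set $v_i=\psi_i(1-\psi_i)$ and
$$W(\psi)=\operatorname{diag}(\sqrt{v_i}),\qquad C(\psi)=W(\psi)\,\nabla^2\tilde F(\psi)\,W(\psi).$$
Since $\nabla^2\phi=W^{-2}$, the matrix $C$ compares the Hessian of $\tilde F$ with that of $\phi$. Define
$$\kappa_+=\sup_\psi\lambda_{\max}(C(\psi)),\qquad \kappa_-=\sup_\psi\lambda_{\max}(-C(\psi)).$$
Both are nonnegative, because $C$ has zero diagonal. Neither changes when a modular function is added to $F$.

### 3.3 Challenges

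Theorem 4.2 of Özcan et al. (2024) states that (1) converges to a unique fixed point if
$$\sup_\psi|\tilde F(\psi)|=\max_S|F(S)|<1/n.\tag{2}$$
Under (2), every inferred probability lies within $1/(2n)$ of $1/2$.

Their proof shows that $T$ is a Euclidean contraction of the whole cube, and no such argument can improve the order $1/n$. Indeed, for $F(S)=M(-1)^{|S|}$, the Jacobian of $T$ at $\psi=0$ has norm $4M\sigma'(2M)(n-1)$. The normalized Hessian $C$ avoids this growth. However, its normalization changes from one iterate to the next, so $\|C\|<1$ does not imply convergence (see Thm. 4.5).

## 4 Our Approach

We control the change of normalization in three ways. For bounded utilities, we show that its cost telescopes along a trajectory. For small marginal gains, it is negligible. In general, we avoid it through a Lyapunov function.

### 4.1 A Dimension-Free Convergence Condition

**Assumption 4.1.** The utility satisfies
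$$s^2:=\max_{\psi\in[0,1]^n}\operatorname{Var}_{S\sim q_\psi}F(S)<\tfrac12 .$$

This holds whenever $\max_S|F(S)|<1/\sqrt2$, so it follows from (2) for every $n\ge2$.

**Theorem 4.2.** *Under Asm. 4.1, $T$ has a unique fixed point $\psi^*$. With $\omega=\sqrt2\,s<1$, the iterations (1) satisfy*
$$\|\psi^{(k)}-\psi^*\|\le2\,\omega^{k-1}$$
*for every $\psi^{(0)}\in[0,1]^n$ and every $k\ge2$.*

The proof is in App. B. It uses the fact that the gradient and the Hessian of $\tilde F$ share one variance budget. A large gradient makes the next change of normalization costly, but it also forces the current Hessian to be small.

The two-spin example of Plummer et al. (2020) shows that only a constant factor can be gained. We include a proof in App. C.

**Proposition 4.3.** *For every $n\ge2$ and $M>1$, there is an $F$ with $\max_S|F(S)|=M$ that has at least three fixed points. For $-F$, the iterations have an orbit of period two.*

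### 4.2 The Exact Constant for Small Marginal Gains

On large ground sets, a single item often has little effect on the interactions. In this regime we identify the threshold exactly. Let $M_\star=\sqrt{\pi e/8}$.

**Theorem 4.4.**

*(a) Let $F=G+\ell$, where $\ell$ is modular, $|G|\le M$, and the marginal gains of $G$ lie in $[-\delta,\delta]$. Suppose that*
$$\omega:=e^{\delta}\left(M/M_\star+6\delta\right)<1.$$
*Then $T$ has a unique fixed point $\psi^*$, and $\|\psi^{(k)}-\psi^*\|=O(\omega^k)$ from every initialization.*

*(b) Let $M>M_\star$ and $\delta>0$. For all large $n$, there is an $F$ with $|F|\le M$ and marginal gains in $[-\delta,\delta]$ that has at least three fixed points. For $-F$, the iterations have an orbit of period two.*

The proof is in App. C. Part (a) covers every $M<M_\star$ once $\delta$ is below a constant that depends only on $M$. The modular part is unrestricted, so the inferred probabilities can be arbitrarily close to $0$ or $1$.

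### 4.3 The Exact Curvature Threshold

We now drop all bounds on the values and marginal gains of $F$.

**Theorem 4.5.**

*(a) If $\omega:=\kappa_++\kappa_-<1$, then $T$ has a unique fixed point $\psi^*$, which maximizes the ELBO. The iterations converge to it from every initialization. For $\psi^{(0)}\in(0,1)^n$,*
$$\mathbb{KL}\big(q_{\psi^*}\,\|\,q_{\psi^{(k)}}\big)\le\omega^k\sum_i\log\frac1{\min\{\psi_i^{(0)},1-\psi_i^{(0)}\}}.$$

*(b) For all $a,b>0$ with $a+b>1$, there is a set function with $\kappa_+\le a$ and $\kappa_-\le b$ for which (1) fails to converge from some initialization.*

The proof is in App. D. If $a,b<1$, the function in (b) has a strictly concave ELBO. Its unique fixed point is locally attracting, since the Jacobian there is $WCW^{-1}$. Thus $\sup_\psi\|C(\psi)\|<1$ gives uniqueness and local stability, whereas the corresponding threshold for global convergence is $1/2$.

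By Lemma A.1, the condition in (a) holds for the sum of any modular function and any function bounded in absolute value by a constant below $1/\sqrt8$.

### 4.4 Implicit Differentiation and Complexity

Özcan et al. compute $\partial_\theta\psi^*=A^{-1}B$, where $A=I-\partial_\psi T$ and $B=\partial_\theta T$ are evaluated at $\psi^*$. Our conditions also make this step well posed.

**Corollary 4.6.** *Let $F_\theta$ be continuously differentiable in $\theta$ on an open set. Suppose that each $F_\theta$ satisfies the hypothesis of Thm. 4.2, 4.4(a), or 4.5(a), with the corresponding $\omega$. Then $A$ is invertible, $\psi^*(\theta)$ is continuously differentiable, and $\partial_\theta\psi^*=A^{-1}B$. Moreover, $W^{-1}AW$ is symmetric positive definite, with condition number at most $(1+\omega)/(1-\omega)$.*

The proof is in App. E. Under Asm. 4.1, the forward pass reaches tolerance $\epsilon<1$ after
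$$1+\left\lceil\frac{\log(2/\epsilon)}{\log(1/\omega)}\right\rceil$$
iterations. Hence neither the iteration count nor the conditioning of the rescaled backward pass depends on $n$.

## 5 Conclusion

Mean-field iterations for set functions converge under a constant bound on the utility, whatever the size of the ground set. We found the exact threshold for small marginal gains and the exact threshold in terms of curvature. We have not determined the best constant over all bounded utilities: our results place it in $[1/\sqrt2,1]$.

# Appendix

## A Technical Preliminaries

Fix $\psi\in(0,1)^n$, draw $S\sim q_\psi$, and set $\chi_i=(\mathbf 1[i\in S]-\psi_i)/\sqrt{v_i}$. These variables are independent, with mean zero and variance one. Differentiating $q_\psi(S)$ gives
$$\mathbb E[F\chi_i]=\sqrt{v_i}\,\partial_i\tilde F(\psi),\qquad \mathbb E[F\chi_i\chi_j]=C_{ij}(\psi)\quad(i\ne j).\tag{3}$$
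Also, $\partial_i\tilde F$ is the multilinear extension of the marginal gain of item $i$, and it does not depend on $\psi_i$.

**Lemma A.1.** *With $\|\cdot\|_{\mathrm F}$ the Frobenius norm,*
$$\sum_iv_i\,(\partial_i\tilde F(\psi))^2+\tfrac12\|C(\psi)\|_{\mathrm F}^2\le\operatorname{Var}_{q_\psi}F.$$

*Proof.* The functions $\chi_i$ and $\chi_i\chi_j$, for $i<j$, are orthonormal and have mean zero. Apply Bessel's inequality to $F-\mathbb EF$ and use (3). ∎

**Lemma A.2.** *Let $J(x)=W(T(x))W(x)^{-1}C(x)$. For $x_0\in(0,1)^n$ and $x_{k+1}=T(x_k)$, the Jacobian of the $K$-fold iterate is*
$$\partial T^K(x_0)=W(x_K)\,J(x_{K-1})\cdots J(x_0)\,W(x_0)^{-1}.$$

*Proof.* Since $\sigma'=\sigma(1-\sigma)$,
$$\partial T(x)=W(T(x))^2\,\nabla^2\tilde F(x)=W(T(x))\,J(x)\,W(x)^{-1}.$$
The claim follows from the chain rule. ∎

**Theorem A.3** (Goldstein 2010, Thm. 1.1, in its dual form). *Let $Y=\sum_i\xi_i$ have variance one, where the $\xi_i$ are independent with mean zero. Let $Z$ be standard normal. For every $1$-Lipschitz function $f$,*
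$$|\mathbb Ef(Y)-\mathbb Ef(Z)|\le\sum_i\mathbb E|\xi_i|^3.$$

## B Proof of Theorem 4.2

If $s=0$, then $F$ and $T$ are constant, so assume $s>0$.

**An invariant box.** Lemma A.1 at points with $\psi_i=1/2$ gives $|\partial_i\tilde F|\le2s$. This holds on the whole cube, by continuity and because $\partial_i\tilde F$ does not depend on $\psi_i$. Hence $T$ maps the cube into $\mathcal B=[\sigma(-2s),\sigma(2s)]^n$.

For $x\in\mathcal B$, define $r(x)=\frac12\max_i|\sigma^{-1}(x_i)|\le s$. Since $\sigma'(t)=1/(4\cosh^2(t/2))$,
$$\frac1{4\cosh^2r(x)}\le x_i(1-x_i)\le\frac14\qquad\text{for all }i.\tag{4}$$

**One step.** Write $r=r(x)$ and $r_+=r(T(x))$. Some coordinate of $\nabla\tilde F(x)$ has absolute value $2r_+$. Therefore Lemma A.1 and (4) give
$$\|C(x)\|^2\le2\left(s^2-\frac{r_+^2}{\cosh^2r}\right),\qquad\|W(T(x))W(x)^{-1}\|\le\cosh r.$$
Combining these bounds,
$$\|J(x)\|^2\le2\big(s^2\cosh^2r-r_+^2\big)=\omega^2\left(1+\sinh^2r-\frac{r_+^2}{s^2}\right).$$
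By convexity, $\sinh r\le(r/s)\sinh s\le r/s$, because $\sinh(1/\sqrt2)<1$. Using $1+t\le e^t$, we obtain
$$\|J(x)\|^2\le\omega^2\exp\left(\frac{r(x)^2-r(T(x))^2}{s^2}\right).\tag{5}$$

**Many steps.** The exponents in (5) telescope along a trajectory, and $r(x_0)\le s$. Thus
$$\prod_{k<K}\|J(x_k)\|\le\sqrt e\,\omega^K\qquad\text{for every }x_0\in\mathcal B.$$
By Lemma A.2 and (4), $\|\partial T^K\|\le\sqrt e\cosh(s)\,\omega^K$ on $\mathcal B$. As $\mathcal B$ is convex, this is also a Lipschitz constant for $T^K$ on $\mathcal B$. It tends to zero and every fixed point lies in $\mathcal B$, so the fixed point is unique.

**The initial error.** Lemma A.1 and (4) give $\|\nabla\tilde F\|\le2s\cosh s$ on $\mathcal B$. Both $\psi^{(1)}$ and $\psi^*$ lie in $\mathcal B$, and $\sigma$ is $\frac14$-Lipschitz. Hence $\|\psi^{(2)}-\psi^*\|\le s\cosh s$. For $k\ge2$, it follows that
$$\|\psi^{(k)}-\psi^*\|\le\sqrt e\,s\cosh^2(s)\,\omega^{k-2}=\sqrt{e/2}\,\cosh^2(s)\,\omega^{k-1}.$$
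Finally, $\sqrt{e/2}\,\cosh^2(1/\sqrt2)<1.17\cdot1.6<2$. ∎

## C Proofs of Proposition 4.3 and Theorem 4.4

For a standard normal $Z$, integration by parts gives
$$\mathbb E|Z^2-1|=2\,\mathbb E(1-Z^2)_+=\frac4{\sqrt{2\pi e}}=\frac1{M_\star}.\tag{6}$$

### C.1 Proof of Theorem 4.4(a)

We first show that, for every $\psi\in(0,1)^n$,
$$\|C(\psi)\|\le M/M_\star+6\delta.\tag{7}$$
The functions $F$ and $G$ have the same matrix $C$. Let $Cu=\lambda u$ with $\|u\|=1$. We may assume $|\lambda|>M/M_\star$.

Applying Lemma A.1 to the marginal gain of item $i$ in $G$ gives $\sum_jv_j(\partial_{ij}\tilde G)^2\le\delta^2$. So row $i$ of $C$ has norm at most $\delta\sqrt{v_i}$, and
$$|u_i|\le\delta\sqrt{v_i}/|\lambda|.$$
Moreover, $\mathbb E|\chi_i|^3=(\psi_i^2+(1-\psi_i)^2)/\sqrt{v_i}\le1/\sqrt{v_i}$. Therefore
$$\sum_i\mathbb E|u_i\chi_i|^3\le\sum_iu_i^2\frac{|u_i|}{\sqrt{v_i}}\le\frac\delta{|\lambda|}.$$

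Put $Y=\sum_iu_i\chi_i$. Since $\mathbb EY^2=1$, we have $\mathbb E|Y^2-1|=2\,\mathbb E(1-Y^2)_+$. The function $(1-y^2)_+$ is $2$-Lipschitz, so Thm. A.3 and (6) yield
$$\mathbb E|Y^2-1|\le1/M_\star+4\delta/|\lambda|.$$
The identity $\chi_i^2=1+(1-2\psi_i)\chi_i/\sqrt{v_i}$, together with (3), gives
$$\lambda=\mathbb E\Big[G\Big(Y^2-\sum_iu_i^2\chi_i^2\Big)\Big]=\mathbb E[G(Y^2-1)]-\sum_iu_i^2(1-2\psi_i)\,\partial_i\tilde G.$$
The last sum has absolute value at most $\delta$. Hence
$$|\lambda|\le\frac M{M_\star}+\frac{4M\delta}{|\lambda|}+\delta\le\frac M{M_\star}+(4M_\star+1)\delta.$$
This proves (7), as $4M_\star+1<6$.

Next, $T$ maps the cube into the box $\mathcal B=\prod_i[\sigma(\ell_i-\delta),\sigma(\ell_i+\delta)]$. Since $|(\log\sigma')'|\le1$, we have $\|W(y)W(x)^{-1}\|\le e^\delta$ for all $x,y\in\mathcal B$. Thus $\|J\|\le\omega$ on $\mathcal B$. By Lemma A.2, $T^K$ is Lipschitz on $\mathcal B$ with constant $O(\omega^K)$. Uniqueness and the rate follow. ∎

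### C.2 The Counterexamples

Let $Y_n(S)=(2|S|-n)/\sqrt n$.

**Lemma C.1.** *Let $F=\zeta(Y_n)$ for an even function $\zeta$. Suppose that $\mathbb E[F\cdot(Y_n^2-1)]>1$ for a uniformly random $S$. Then $F$ has at least three fixed points, and $-F$ has an orbit of period two.*

*Proof.* By permutation symmetry, $T(t\mathbf 1)=\tau(t)\mathbf 1$ for a smooth function $\tau$. Since $F(S)=F(V\setminus S)$, we have $\tau(1-t)=1-\tau(t)$. In particular, $\tau(1/2)=1/2$.

At $\psi=\frac12\mathbf 1$, we have $Y_n=\sum_i\chi_i/\sqrt n$ and $\chi_i^2=1$. So (3) gives
$$\tau'(1/2)=\tfrac1n\mathbf 1^\top C\,\mathbf 1=\mathbb E[F\cdot(Y_n^2-1)]>1.$$
As $\tau(1)<1$, there is a $t\in(1/2,1)$ with $\tau(t)=t$. Then $t\mathbf 1$, $\frac12\mathbf 1$, and $(1-t)\mathbf 1$ are fixed points. For $-F$, the map $\tau$ becomes $1-\tau$, which exchanges $t$ and $1-t$. ∎

*Proof of Prop. 4.3.* For $n=2$, take $F=M(Y_2^2-1)$. Its values are $\pm M$, and the expectation in Lemma C.1 equals $M$. For larger $n$, add items that do not affect $F$. Their coordinates equal $1/2$ after one step. ∎

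*Proof of Thm. 4.4(b).* Let $\zeta(z)$ be $\Lambda(z^2-1)$ clipped to $[-M,M]$. This function is even and Lipschitz. By (6) and dominated convergence,
$$\mathbb E[\zeta(Z)(Z^2-1)]\to M/M_\star>1\qquad\text{as }\Lambda\to\infty.$$
Fix a $\Lambda$ for which the expectation exceeds $1$, and set $F=\zeta(Y_n)$. The marginal gains of $F$ are $O(n^{-1/2})$. The central limit theorem and the bound $\mathbb EY_n^4\le3$ show that $\mathbb E[F\cdot(Y_n^2-1)]$ converges to $\mathbb E[\zeta(Z)(Z^2-1)]$. Lemma C.1 therefore applies for all large $n$. ∎

## D Proof of Theorem 4.5

### D.1 Convergence

On the open cube, the Hessian of $\phi-\tilde F$ is $W^{-1}(I-C)W^{-1}$. It is positive definite because $\kappa_+<1$. The fixed points of $T$ are the critical points of $\phi-\tilde F$. So there is exactly one, $\psi^*$, and it minimizes $\phi-\tilde F$ on the closed cube.

Let $\Gamma(x)=(\phi-\tilde F)(x)-(\phi-\tilde F)(\psi^*)\ge0$. For $x\in[0,1]^n$ and $\psi\in(0,1)^n$, define
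$$\begin{aligned}D(x,\psi)&=\phi(x)-\phi(\psi)-\langle\nabla\phi(\psi),x-\psi\rangle=\mathbb{KL}(q_x\|q_\psi),\\ R(x,\psi)&=\tilde F(x)-\tilde F(\psi)-\langle\nabla\tilde F(\psi),x-\psi\rangle.\end{aligned}$$
The functions $\kappa_+\phi-\tilde F$ and $\kappa_-\phi+\tilde F$ are convex, so
$$-\kappa_-D(x,\psi)\le R(x,\psi)\le\kappa_+D(x,\psi).\tag{8}$$
Put $\psi^+=T(\psi)$, so that $\nabla\phi(\psi^+)=\nabla\tilde F(\psi)$. Expanding the definitions gives the three-point identity
$$D(x,\psi^+)-\Gamma(x)+\Gamma(\psi^+)=R(x,\psi)-R(\psi^+,\psi).\tag{9}$$

With $c=1/(1-\kappa_+)$, our Lyapunov function is
$$\Phi(\psi)=\max_{x\in[0,1]^n}\big[D(x,\psi)-c\,\Gamma(x)\big].$$
By (8), the right side of (9) is at most $\kappa_+D(x,\psi)+\kappa_-D(\psi^+,\psi)$. By the definition of $\Phi$, this is at most
$$\kappa_+\big(\Phi(\psi)+c\,\Gamma(x)\big)+\kappa_-\big(\Phi(\psi)+c\,\Gamma(\psi^+)\big).$$
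Now $1+\kappa_+c=c$, and $\kappa_-c<1$ by hypothesis. Rearranging gives
$$D(x,\psi^+)-c\,\Gamma(x)\le\omega\,\Phi(\psi)-(1-\kappa_-c)\,\Gamma(\psi^+)\le\omega\,\Phi(\psi).$$
Maximizing over $x$ yields $\Phi(\psi^+)\le\omega\,\Phi(\psi)$.

The stated bound follows from
$$D(\psi^*,\psi)\le\Phi(\psi)\le\max_xD(x,\psi)=\sum_i\log\frac1{\min\{\psi_i,1-\psi_i\}}.$$
Pinsker's inequality then gives $\psi^{(k)}\to\psi^*$. An initialization on the boundary enters the open cube after one step. ∎

### D.2 Sharpness

We build a smooth function of $N$ variables with an oscillating orbit, and then turn it into a set function.

Choose $0<\alpha<\min\{a,1\}$ and $0<\beta<\min\{b,1\}$ with $\alpha+\beta>1$. Choose $\epsilon>0$ with $\alpha+2\sqrt\epsilon<a$ and $\beta+2\sqrt\epsilon<b$. Since $\beta/(1-\alpha)>1$, there is an $N\ge3$ such that the numbers
$$z_j=1+\alpha+\dots+\alpha^{j-1}\quad(1\le j\le N-1),\qquad z_0=1-\beta z_{N-1}$$
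satisfy $z_0<0$. Indices of $z$, and of the $N$ variables below, are taken modulo $N$.

For a large $L$, let $\eta=e^{-(z_{N-1}+1)L}<\epsilon$ and define
$$h(t)=\int_0^t\log\frac{y+\epsilon}{y+\eta}\,dy,\qquad p(t)=\beta t-\alpha(1-t),$$
$$g(x)=\sum_{l=1}^N\big[p(x_{l-1})\,h(x_l)-Lx_l\big].$$
The function $g$ is smooth on a neighborhood of $[0,1]^N$. Using $\log(1+y)\le\sqrt y$, we have, for $0<t\le1$,
$$0\le h'(t)\le\sqrt{\epsilon/t},\qquad0\le h(t)\le2\sqrt\epsilon,\qquad-1/t\le h''(t)\le0.\tag{10}$$

**Step 1: curvature of $g$.** Consider the matrix $W(x)\nabla^2g(x)W(x)$. Its diagonal entries are $x_l(1-x_l)\,p(x_{l-1})\,h''(x_l)$, which lie in $[-\beta,\alpha]$ by (10). Its only other nonzero entries join $l-1$ and $l$. They have absolute value at most
$$\tfrac12\sqrt{x_l}\,(\alpha+\beta)\,h'(x_l)\le\sqrt\epsilon.$$
Each row has two such entries. Hence, for every admissible $L$,
$$-(\beta+2\sqrt\epsilon)\,I\preceq W(x)\nabla^2g(x)W(x)\preceq(\alpha+2\sqrt\epsilon)\,I.\tag{11}$$

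**Step 2: an oscillation that survives perturbation.** Write $x_l=\sigma(-Ly_l)$. In these coordinates, the map $x\mapsto\sigma(\nabla g(x))$ becomes
$$y_l^+=1-p(x_{l-1})\frac{h'(x_l)}L-(\alpha+\beta)\frac{h(x_{l+1})}L.\tag{12}$$
Set $\rho=\frac12\min\{|z_0|,1\}$ and
$$\mathcal Y_k=\{y:\ |y_l-z_{k-l}|\le\rho\text{ for all }l\}.$$

Let $y\in\mathcal Y_k$, and let $j\in\{0,\dots,N-1\}$ be the residue of $k-l$. The following estimates hold uniformly as $L\to\infty$.

- If $j=0$, then $y_l\le-\rho$. Hence $x_l\to1$ and $h'(x_l)=O(1)$.
- If $j\ne0$, then $\frac12\le y_l\le z_{N-1}+\frac12$. Hence $x_l\to0$ and $\frac12e^{-Ly_l}\le x_l+\eta\le2e^{-Ly_l}$. It follows that $h'(x_l)=Ly_l+O(1)$.

Coordinate $l-1$ has residue $j+1$. So $p(x_{l-1})\to\beta$ if $j=N-1$, and $p(x_{l-1})\to-\alpha$ otherwise. Substituting into (12),
$$y_l^+=o(1)+\begin{cases}1,&j=0,\\1+\alpha y_l,&1\le j\le N-2,\\1-\beta y_l,&j=N-1.\end{cases}$$
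In every case, $|y_l^+-z_{j+1}|\le\max\{\alpha,\beta\}\rho+o(1)$. We can therefore fix $L$ and $\rho'<\rho$ such that
$$y\in\mathcal Y_k\quad\Longrightarrow\quad|y_l^+-z_{k+1-l}|\le\rho'\ \text{ for all }l.\tag{13}$$

**Step 3: passing to a set function.** Let $V$ consist of $N$ disjoint blocks $V_l$, each of size $m$. Define
$$F(S)=m\,g(X(S)),\qquad X_l(S)=|S\cap V_l|/m.$$
Let $\bar\psi_l$ be the average of $\psi$ over $V_l$. Under $q_\psi$, we have $\mathbb E\|X-\bar\psi\|\le\sqrt{N/(4m)}$.

The function $g$ is now fixed, and its first two derivatives are Lipschitz on the cube. The derivatives of $\tilde F$ are expectations of first and second differences of $F$. Thus, for distinct $i\in V_l$ and $i'\in V_{l'}$, and uniformly in $\psi$,
$$\partial_i\tilde F(\psi)=\partial_lg(\bar\psi)+O(m^{-1/2}),\qquad\partial_{ii'}\tilde F(\psi)=\frac{\partial_{ll'}g(\bar\psi)}m+O(m^{-3/2}).\tag{14}$$

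Let $\hat H$ be the $Nm\times Nm$ matrix with entries $\partial_{ll'}g(\bar\psi)/m$, including on the diagonal. By (14), the absolute row sums of $\nabla^2\tilde F-\hat H$ are $O(m^{-1/2})$, and hence so is its spectral norm. For a unit vector $u$, put $U_l=\sum_{i\in V_l}\sqrt{v_i}\,u_i$. Then
$$u^\top C(\psi)u=\frac1mU^\top\nabla^2g(\bar\psi)\,U+O(m^{-1/2}).$$
The Cauchy–Schwarz inequality and the concavity of $t(1-t)$ give
$$U_l^2\le m\,\bar\psi_l(1-\bar\psi_l)\sum_{i\in V_l}u_i^2.$$
Combining this with (11),
$$\kappa_+\le\alpha+2\sqrt\epsilon+O(m^{-1/2}),\qquad\kappa_-\le\beta+2\sqrt\epsilon+O(m^{-1/2}).$$
So $\kappa_+\le a$ and $\kappa_-\le b$ for large $m$.

Finally, initialize $\psi_i^{(0)}=\sigma(-Lz_{-l})$ for $i\in V_l$. By symmetry, all iterates are constant on blocks. By (14), their $y$-coordinates follow (12) up to an error $O(m^{-1/2})$, which is smaller than $\rho-\rho'$ for large $m$. By (13) and induction, the $k$-th iterate has $y$-coordinates in $\mathcal Y_k$.

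Each coordinate of $\psi^{(k)}$ is therefore at least $\sigma(L\rho)>1/2$ once every $N$ steps, and below $1/2$ at all other steps. The iterations do not converge. ∎

## E Proof of Corollary 4.6

In all three cases, $\|C(\psi^*)\|\le\omega$. This follows from Lemma A.1, from (7), and from the definition of $\kappa_\pm$, respectively. Since $T(\psi^*)=\psi^*$, Lemma A.2 gives
$$A=W(I-C)W^{-1}\qquad\text{at }\psi^*.$$
The matrix $I-C$ is symmetric, with spectrum in $[1-\omega,1+\omega]$. This proves invertibility and the bound on the condition number.

The implicit function theorem now provides a continuously differentiable local branch of fixed points, with derivative $A^{-1}B$. By uniqueness, this branch is $\psi^*(\theta)$. ∎
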